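# Existential Cluster Constraints from Unhelpful Users: $\Theta(d^k)$ Rounds with Clusterings, $O(d)$ with Decoys

Claude

*Autonomous unpublished manuscript*

## Abstract

An existential cluster constraint (Angell et al., 2022) states that some cluster has certain features and lacks certain others. The evidence that this feedback is efficient assumes that the constraints are well chosen. We ask how long the interaction lasts when a truthful user may report *any* violated constraint. With $k$ clusters and $d$ features, a system that displays one clustering per round needs $(\Theta(d/k))^k$ rounds in the worst case, whatever its computing power. This obstacle disappears if the system may display a list of candidate feature sets, including *decoys* that belong to no set of data points. We give an algorithm whose list contains every true cluster's feature set after at most $2(d+1)$ rounds. It runs in polynomial time for each fixed $k$, and each false constraint adds at most three rounds to the bound. Another setting of the same algorithm runs in total time $d^{O(\log k)}$. The first setting is within a logarithmic factor of the optimal number of rounds for its list size. Reducing the list size to $d^{o(\log k)}$ efficiently would require a breakthrough in graph coloring.

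## 1. Introduction

Deployed clustering systems are corrected by the people who use them. A reader of a bibliographic database notices that an author profile is wrong, reports it, and the system reclusters. Such a reader usually tells the truth. She has no reason, however, to work out which of her possible complaints would teach the system the most.

For must-link and cannot-link feedback (Wagstaff & Cardie, 2000), the cost of this indifference is limited. A system that respects past feedback never hears about the same pair twice, so $n$ points are correctly clustered after at most $\binom n2$ rounds.

Angell et al. (2022) proposed existential cluster constraints, or $\exists$-constraints, as a more expressive alternative. They proved that well-chosen $\exists$-constraints can be cheaper than pairwise ones, and they observed savings with a simulated user who targets the worst predicted cluster. They also proved that satisfying a set of $\exists$-constraints is NP-hard. They did not bound the length of the interaction for other users.

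In this paper, we determine that length. An $\exists$-constraint does not say *which* cluster it describes, and this ambiguity can make the interaction exponentially longer than with pairwise feedback. No inference procedure avoids this as long as it displays a single clustering.

The remedy is to change what is displayed. The user sees only the features of clusters, so the system can also show feature sets that no cluster could have. These decoys satisfy the uninformative complaints in advance, and any remaining complaint yields measurable progress. The resulting algorithm never solves the NP-hard satisfaction problem.

### 1.1. Contributions

- **Round Complexity of Clusterings.** We prove matching bounds of $(\Theta(d/k))^k$ rounds. We also show that a bounded number of extra real clusters barely helps, while a bounded number of decoys does. (Section 3)
- **Decoy Algorithm.** For every $h\ge1$, we obtain $O(d^h)$ rounds in time $d^{O(hk^{1/h})}$, with tolerance to false constraints. This is our main result. (Section 4)
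- **Limits on All Algorithms.** We give a lower bound on rounds for one end of this trade-off and conditional lower bounds on computation for the other. (Section 5)

## 2. Problem Setup

This section restates $\exists$-constraints in convenient notation and defines the interaction.

### 2.1. Profiles and Constraints

There are $n$ vertices $V$ and $d\ge2$ features $\phi_1,\dots,\phi_d$. Vertex $v$ has a known feature set $\Phi(v)$, and a set $S\subseteq V$ has features $\Phi(S)=\bigcup_{v\in S}\Phi(v)$. A *profile* is a point $x\in\{-1,1\}^d$. The profile of $S$ has $x_i=1$ exactly when $\phi_i\in\Phi(S)$. A feature is *private* to a vertex if no other vertex has it.

We identify the signed features $+\phi_i$ and $-\phi_i$ with the *literals* $x_i$ and $-x_i$, viewed as functions on profiles. An $\exists$-constraint $\xi$ is a set of literals containing no opposite pair. A profile $x$ *satisfies* $\xi$ if $\ell(x)=1$ for all $\ell\in\xi$. A set of profiles satisfies $\xi$ if one of its members does, and *violates* $\xi$ otherwise.

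The ground truth clustering $\mathcal C^*$ has at most $k$ clusters, where $k\ge2$ is known. Let $X^*$ be the set of their profiles. A constraint is *true* if $X^*$ satisfies it. Edge weights may be available, but they have no promised relation to $\mathcal C^*$ and play no part in our bounds.

### 2.2. Interaction

The algorithm repeatedly displays a set of profiles. A *truthful user* returns an arbitrary true constraint that the display violates, and *accepts* if there is none. A complete description of a profile is itself a constraint, so she accepts exactly when the display contains $X^*$.

The number of *rounds* is the number of constraints returned before acceptance. The total number of features she enters, which is the cost used by Angell et al., is at most $d$ times this number.

We consider three kinds of display:

1. a *clustering*: the profiles of the parts of a partition of $V$;
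2. a *real list*: profiles of nonempty, possibly overlapping subsets of $V$, such as the nodes of a cluster trellis;
3. a *list with decoys*: arbitrary profiles.

### 2.3. Recovering the Ground Truth

An accepted list $y_1,\dots,y_m$ is easy to prune with a truthful user. Maintain $F\subseteq X^*$, initially empty. Find by binary search the least $i\ge0$ for which $F\cup\{y_1,\dots,y_i\}$ is accepted. If $i=0$, then $F=X^*$. Otherwise $y_i\in X^*\setminus F$, so add it to $F$ and repeat.

This identifies $X^*$ with at most $(k+1)\lceil\log_2(m+1)\rceil$ further displays. The truth of a constraint depends only on $X^*$, so this is everything the feedback can reveal. If each vertex has a private feature, then $X^*$ determines $\mathcal C^*$.

## 3. The Cost of Displaying Real Clusters

**Example.** Suppose three displayed authors work on {vision, speech}, {speech, robotics} and {vision, robotics}. The user reports that someone works on all three topics. Any of the three profiles could be at fault, so the system learns only a disjunction. Had it also displayed the majority profile {vision, speech, robotics}, this complaint would have been unavailable.

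### 3.1. Efficiency of Unhelpful Feedback

Against a single clustering, a user can keep producing such disjunctions.

**Proposition 3.1.** *Let $d\ge6(k+1)$.*

1. *Displaying a clustering with the fewest clusters among those satisfying all past constraints takes at most $k(ed/k)^k$ rounds.*
2. *There is an instance on which every algorithm that displays clusterings takes at least $\frac12\big((d/3k)^k-1\big)$ rounds in expectation, for some ground truth and truthful user. The algorithm may be randomized and may use any number of clusters.*

The proof is in Appendix A.1. In the hard instance every vertex has a private feature, so the user could express any must-link or cannot-link constraint if she wished. A version with $n=3k$ vertices forces $(2^{n/3}-1)/2$ rounds, compared with at most $\binom n2$ under pairwise feedback.

### 3.2. Hardness of Interaction

Access to the user does not remove the computational difficulty either.

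**Proposition 3.2.** *Unless P = NP, no deterministic algorithm that displays clusterings always reaches acceptance in polynomial time, even for $k=2$.*

The short reduction is in Appendix A.2.

### 3.3. Real Lists and Decoys

One might hope to escape Proposition 3.1 by showing a few alternative clusters. When the list size does not grow with $d$, this helps little unless decoys are allowed.

**Proposition 3.3.**

1. *For $k\le m<d$, real lists of size at most $m$ require at least $\frac12\big((d/m)^{k-1}-1\big)$ expected rounds in the worst case.*
2. *Lists with decoys of size at most $2^{2^{k-1}}$ achieve $2d^2$ rounds.*
3. *Real lists of size at most $2kd$ achieve $kd$ rounds.*

Appendix A.3 gives the proof. Both upper bounds require solving NP-hard satisfaction problems. The next section avoids them.

## 4. Algorithm

The algorithm maintains an estimate of the low-degree moments of the true profiles. It displays every profile that a short run of the perceptron could produce from this estimate. A constraint violated by the whole list then proves that the estimate is wrong by a constant factor in some direction.

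### 4.1. Moment Estimate

Fix an integer $h\ge1$ and a number $0<\varepsilon\le\frac12$, and set
$$N=\big\lceil 4(16k/\varepsilon)^{1/h}\big\rceil,\qquad D=\sum_{i=0}^h\binom di .$$
We identify a polynomial of degree at most $h$ on $\{-1,1\}^d$ with its vector of multilinear coefficients in $\mathbb R^D$. We write $fg$ for the pointwise product and $ff^\top$ for the outer product of coefficient vectors.

The state is a positive definite $D\times D$ matrix $B$, initially the identity. It defines
$$\langle f,g\rangle=f^\top B^{-1}g,\qquad \|f\|^2=\langle f,f\rangle .$$
We treat $\|f\|^2$ as an estimate of $\mathbb E_\mu[f^2]$ for the unknown distribution
$$\mu=(1-\varepsilon)\,\mathrm{Unif}(\{-1,1\}^d)+\varepsilon\,\mathrm{Unif}(X^*).\tag{1}$$

### 4.2. Decoy List

A *block* is a sum of $N$ literals, with repetition allowed. Let $f$ be a product of fewer than $h$ blocks, and let $s$ be a sum of fewer than $N$ literals. The cases $f=1$ and $s=0$ are included. Define the profile $y(f,s)$ by
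$$y(f,s)_j=\operatorname{sign}\langle x_jf,\;sf\rangle,\qquad j=1,\dots,d,\tag{2}$$
where $\operatorname{sign}0=1$. The algorithm displays the set $\mathcal L(B)$ of all these profiles. Each pair $(f,s)$ is described by a sequence of fewer than $hN$ literals, so $|\mathcal L(B)|\le(2d)^{hN}$.

### 4.3. Update Rule

For $g\ne0$, let $\tau(g)$ be the power of two with $1\le\tau(g)\|g\|^2<2$. On receiving a constraint $\xi$ violated by $\mathcal L(B)$, we replace $B$ with the output of Algorithm 1.

**Algorithm 1** DecoyUpdate$(B,\xi)$

```
f ← 1
if ‖f‖² ≥ 4 then return B + τ(f)·ffᵀ                          (a)
repeat h times
    s ← 0
    repeat N times
        choose ℓ ∈ ξ with ℓ(y(f,s)) = −1
        g ← ℓf
        if ‖g‖² ≥ 4‖f‖² then return B + τ(g)·(ggᵀ − ffᵀ)      (b)
        s ← s + ℓ
    f ← sf
return B − ¼·τ(f)·ffᵀ                                         (c)
```

The literal $\ell$ always exists, because $y(f,s)$ was displayed and does not satisfy $\xi$.

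Each exit corrects a provable error. Exit (a) uses $\mathbb E_\mu[1]=1$. Exit (b) uses the fact that multiplying by a literal does not change a second moment. At exit (c), the polynomial $f$ has a small estimated norm but equals $N^h$ at every profile satisfying $\xi$.

**Proposition 4.1.** *Suppose the user gives $T$ constraints, each violated by the current display, and $L$ of them are false. Then*
$$T\le4\varepsilon D+3L .$$
*Round $t$ takes time polynomial in $t$ and $(2d)^{hN}$.*

The proof, in Appendix A.4, tracks the log-determinant divergence between the estimated and true moments. The algorithm need not know $L$. The round bound also survives if further profiles are displayed, such as those of a correlation clustering.

Taking $\varepsilon=\frac12$ gives the following.

**Corollary 4.2.** *Against every truthful user, the algorithm reaches acceptance within these bounds.*

| $h$ | Rounds | List size and total time |
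|---|---|---|
| $1$ | $2(d+1)$ | $d^{O(k)}$ |
| $2$ | $O(d^2)$ | $d^{O(\sqrt k)}$ |
| $\lceil\log_2 32k\rceil$ | $d^{O(\log k)}$ | $d^{O(\log k)}$ |

Combined with Section 2.3, the first row recovers $X^*$ exactly with $2d+O(k^2\log d)$ displays, in polynomial time for each fixed $k$. By Proposition 3.1, displaying clusterings can take order $d^k$ rounds for the same task.

## 5. Limits of Decoy Lists

We first bound the number of rounds in terms of the list size.

**Proposition 5.1.** *Every deterministic algorithm that displays at most $m$ profiles per round takes at least $(k-1)\big\lfloor d/(\lfloor\log_2m\rfloor+1)\big\rfloor$ rounds in the worst case.*

The proof is in Appendix A.5. To compare, let $(2d)^{128k}\le m<2^d$, and take $h=1$, $N=\lfloor\log m/\log 2d\rfloor$ and $\varepsilon=64k/N$. Our algorithm then displays at most $m$ profiles and takes $O(kd\log d/\log m)$ rounds. It is therefore optimal among deterministic algorithms, up to a factor $O(\log d)$, throughout this range.

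Next we show that efficient algorithms need long lists, even though short ones exist by Proposition 3.3.

**Proposition 5.2.** *Consider deterministic algorithms that may display decoys.*

1. *Unless P = NP, none always reaches acceptance in time polynomial in $n$, $d$ and $k$.*
2. *Suppose $\alpha(k)=o(\log k)$ and, for each fixed $k$, some algorithm always reaches acceptance in polynomial time with lists of size $O(d^{\alpha(k)})$. Then for every fixed $c$ and $\delta>0$, $c$-colorable graphs on $r$ vertices can be colored with $O(r^\delta)$ colors in polynomial time.*

Appendix A.6 gives the reduction. To our knowledge, the conclusion of part 2 is open even for $c=3$, where known algorithms use roughly $r^{0.2}$ colors (e.g., Kawarabayashi et al., 2024).

## 6. Related Work

Earlier work relates to ours through the interaction model, the recovery problem, and the techniques.

The interaction is a form of learning from equivalence queries (Angluin, 1988). Worst-case users have been studied for split and merge feedback (Balcan & Blum, 2008; Emamjomeh-Zadeh & Kempe, 2017), where the user points to the faulty clusters. Braverman et al. (2026) obtain fast proper learning by restricting how counterexamples are chosen. We leave the user unrestricted and enlarge the display. We know of no earlier bounds of this kind for $\exists$-constraints.

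With decoys, the task is an implicit hitting set problem (Chandrasekaran et al., 2011) for subcubes. Hidden sets of binary vectors have been recovered in quasi-polynomial time from randomly erased samples (Wigderson & Yehudayoff, 2016), and with quasi-polynomially many nearest-neighbor queries (Black et al., 2026). The closest quantitative precedent is due to Diakonikolas & Kane (2020). They use degree-$h$ moments to cover the parameters of $k$-component mixtures by lists whose size has exponent $O(h^2k^{1/h})$. Their moments are estimated from random samples, whereas ours must be learned from adversarial partial descriptions.

Several ingredients are standard. The lower bounds on rounds in Section 3 use approximate fingerprints (Angluin, 1990). The upper bound in Proposition 3.1 uses the conversion of $k$-term DNF to $k$-CNF (Pitt & Valiant, 1988). Proposition 3.3 uses majority closure (Baker & Pixley, 1975) and sampling from the version space (Bshouty et al., 1996). Algorithm 1 combines the perceptron bound (Novikoff, 1962), rescaling after a failed perceptron run (Dunagan & Vempala, 2008), log-determinant updates (Davis et al., 2007; Christiano, 2014), and reweighting moments by squared polynomials (Barak et al., 2017). The product construction in Proposition 5.2 follows the approach of Alekhnovich et al. (2008).

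## 7. Conclusion

The efficiency of $\exists$-constraints depends on what the user is shown. A truthful user can hold any system that displays clusterings for $(\Theta(d/k))^k$ rounds. A list with decoys reduces this to $O(d)$ rounds and tolerates false constraints, a concern raised by Angell et al.

These are worst-case guarantees, and our lists are far too long for a person to read. Two questions remain open. We do not know whether polynomially many rounds and quasi-polynomial time can be achieved together. We also do not know whether real lists can match the guarantees of Corollary 4.2.

## A. Proofs of Theoretical Statements

Two of the lower bounds use the following lemma.

**Lemma A.1.** *Fix an instance and a distribution over ground truths. Suppose each allowed display $Y$ is assigned a constraint $\xi(Y)$ that $Y$ violates and that is false with probability at most $p$. Then, for every algorithm, some ground truth and truthful user force at least $\frac12(1/p-1)$ rounds in expectation.*

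*Proof.* The user returns $\xi(Y)$ whenever it is true, and otherwise gives any valid response. Fix the algorithm's random bits and consider the run in which every display $Y$ is answered by $\xi(Y)$. This run does not depend on the ground truth. With probability at least $1-tp$, its first $t$ answers are all true, and the real interaction then lasts at least $t$ rounds. The expected number of rounds is thus at least
$$\sum_{t\ge1}(1-tp)_+\ \ge\ \int_0^\infty(1-tp)_+\,dt-\frac12=\frac1{2p}-\frac12,$$
by the trapezoid bound for convex functions. Now average over the random bits and take the worst ground truth. ∎

### A.1. Proof of Proposition 3.1

**Part 1.** The ground truth satisfies all past constraints, so each display has at most $k$ clusters. Given the user's constraint $\xi$, choose for each displayed cluster one literal of $\xi$ that it fails. The chosen literals form a true constraint $\xi'\subseteq\xi$ of size at most $k$.

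The current display violates $\xi'$, and every later display satisfies it. Different rounds therefore give different $\xi'$. The number of true constraints of size at most $k$ is at most $k\sum_{i\le k}\binom di\le k(ed/k)^k$.

**Part 2.** For an integer $q\ge2$, take vertices $z_1,\dots,z_k$ and $u_{j,b}$ for $j\in[k]$, $b\in[q]$. The features are:

- a private feature $\mathrm{id}(v)$ for each vertex $v$;
- a feature $\eta$, carried by $z_1,\dots,z_k$;
- for $j\in[k]$, a feature $\gamma_j$, carried by $u_{j,1},\dots,u_{j,q}$;
- for $b\in[q]$, a feature $\psi_b$, carried by $u_{k,b}$ and by $z_1,\dots,z_{k-1}$.

There are $(k+1)q+2k+1\le(k+1)(q+2)$ features. Take $q=\lfloor d/(k+1)\rfloor-2$ and pad with unused features. Then $q\ge d/(2k+2)\ge d/3k$.

Draw $a\in[q]^k$ uniformly. For $j<k$, the true cluster $C_j$ consists of $z_j$ and $u_{j,a_j}$, except that $C_1$ also contains $u_{k,a_k}$. The cluster $C_k$ contains all remaining vertices.

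The constraints $\{+\mathrm{id}(z_j),+\gamma_j\}$ for $j<k$, and $\{+\mathrm{id}(z_1),+\gamma_k\}$, are true for every $a$. If a displayed clustering $Y$ violates one of them, let $\xi(Y)$ be the first such constraint.

Otherwise, choose $b\in[q]^k$, as a function of $Y$, such that $u_{j,b_j}$ is clustered with $z_j$ for each $j<k$, and $u_{k,b_k}$ is clustered with $z_1$. Set
$$\xi(Y)=\{+\eta,\ +\psi_{b_k}\}\cup\{-\mathrm{id}(u_{j,b_j}):j<k\}.$$

*The display violates $\xi(Y)$.* A cluster containing some $z_j$ with $j<k$ contains the forbidden vertex $u_{j,b_j}$. Any other cluster contains none of $z_1,\dots,z_{k-1},u_{k,b_k}$, so it lacks $\psi_{b_k}$.

*The constraint is true whenever $a\ne b$.* If $a_j\ne b_j$ for some $j<k$, then $C_j$ satisfies it: $z_j$ supplies both positive features, and $C_j$ has no forbidden vertex. Otherwise $a$ and $b$ differ only in coordinate $k$. Then $C_k$ contains $z_k$ and $u_{k,b_k}$ and no forbidden vertex.

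Lemma A.1 with $p=q^{-k}$ gives $(q^k-1)/2$ rounds. The choice $q=2$ gives the instance on $3k$ vertices. ∎

### A.2. Proof of Proposition 3.2

Deciding whether a hypergraph has a 2-coloring with no monochromatic edge is NP-complete (Lovász, 1973). Given a hypergraph, create for each edge $e$ a feature $\phi_e$ carried by the vertices of $e$. Add two vertices $z_1,z_2$ with private features. For $i=1,2$, let
$$\xi_i=\{+\mathrm{id}(z_i),-\mathrm{id}(z_{3-i})\}\cup\{+\phi_e:e\text{ an edge}\}.$$
A valid coloring gives a ground truth with two clusters for which both constraints are true. Conversely, a clustering satisfying both has two disjoint clusters that meet every edge, which gives a valid coloring.

Run the algorithm up to its time bound, answering with a violated $\xi_i$ whenever there is one. It displays a clustering satisfying both constraints if and only if the hypergraph is 2-colorable. ∎

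### A.3. Proof of Proposition 3.3

**Part 1.** Take $d$ vertices, each with only a private feature. The ground truth splits a uniformly random set $S$ of $k-1$ vertices into singletons and puts the rest in one cluster.

Given a real list $Y$, choose a set $W$ of exactly $m$ vertices that meets every displayed cluster, and let $\xi(Y)=\{-\mathrm{id}(v):v\in W\}$. The list violates this constraint. It is true unless $S\subseteq W$, which has probability $\binom m{k-1}/\binom d{k-1}\le(m/d)^{k-1}$. Apply Lemma A.1.

**Part 2.** Let $Y$ be the profile set of a clustering with at most $k$ clusters that satisfies all past constraints. Display the set $\overline Y\supseteq Y$ of profiles $y$ such that every constraint of size at most two satisfied by $y$ is also satisfied by $Y$.

If two coordinates are equal throughout $Y$, or opposite throughout $Y$, then the same holds throughout $\overline Y$. The coordinates fall into at most $2^{k-1}$ classes under this relation, so $|\overline Y|\le2^{2^{k-1}}$.

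The set $\overline Y$ is closed under coordinatewise majority of three profiles. Indeed, two literals that hold at the majority each hold at two of the three profiles, so they hold together at one.

We claim that if $Y$ satisfies every subset of $\xi$ of size at most two, then $\overline Y$ satisfies $\xi$. This is immediate for $|\xi|\le2$. For larger $\xi$, pick distinct $\ell_1,\ell_2,\ell_3\in\xi$. By induction, each $\xi\setminus\{\ell_i\}$ is satisfied by a member of $\overline Y$. The majority of these three members satisfies $\xi$.

Hence each of the user's constraints contains a constraint of size one or two that the current $Y$ violates and every later $Y$ satisfies. There are $2d+4\binom d2=2d^2$ constraints of these sizes.

**Part 3.** Let $\mathcal W$ be the family of profile sets of clusterings that have at most $k$ clusters and satisfy all past constraints. Initially $|\mathcal W|\le2^{kd}$.

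Draw $2d$ independent uniform members of $\mathcal W$. A constraint satisfied by at least half of $\mathcal W$ is violated by their union with probability at most $4^{-d}$. There are $3^d$ constraints, so some draw satisfies all such constraints. Display its union. Each round then at least halves $\mathcal W$, which always contains $X^*$. ∎

### A.4. Proof of Proposition 4.1

**The updates are well defined.** Every polynomial whose norm or inner product is used has degree at most $h$. At any profile satisfying $\xi$, each block formed by Algorithm 1 equals $N$. Such a profile exists even when $\xi$ is false, so $f$ and $g$ are nonzero.

By Cauchy–Schwarz, $ff^\top\preceq\|f\|^2B$ for every $f$. Every added term has the form $\lambda ww^\top$ with $\lambda\|w\|^2<2$, and every subtracted term has this form with $\lambda\|w\|^2<\frac12$. The new matrix $B'$ therefore satisfies
$$\tfrac12B\preceq B'\preceq3B.\tag{3}$$
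In particular, it is positive definite.

**The potential.** Let $\chi(x)\in\{-1,1\}^D$ be the vector of monomials of degree at most $h$. Let $A=\mathbb E_\mu[\chi\chi^\top]$, with $\mu$ as in (1). Then $f^\top Af=\mathbb E_\mu[f^2]$ and $\operatorname{tr}A=D$. The monomials are orthonormal under the uniform distribution, so $A\succeq(1-\varepsilon)I$. Define
$$\Psi(B)=\operatorname{tr}(AB)-\ln\det(AB)-D .$$
The eigenvalues $\lambda_i$ of $AB$ are positive, so $\Psi(B)=\sum_i(\lambda_i-\ln\lambda_i-1)\ge0$. Since $\varepsilon\le\frac12$,
$$\Psi(I)=-\ln\det A\le-D\ln(1-\varepsilon)\le(2\ln2)\,\varepsilon D.\tag{4}$$
We now bound $\Delta=\Psi(B')-\Psi(B)$ at each exit. All norms refer to the matrix $B$ before the update.

**Exit (a).** Here $f=1$. Put $u=\tau(f)\|f\|^2\in[1,2)$. The trace increases by $\tau(f)\le u/4$, and the determinant is multiplied by $1+u$. Thus
$$\Delta\le u/4-\ln(1+u)\le-0.4 .$$
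The last inequality holds at $u=1$ and $u=2$, and in between by convexity.

**Exit (b).** Put $\tau=\tau(g)$ and $u=\tau\|g\|^2\in[1,2)$. Since $g^2=f^2$ pointwise, the trace does not change. By the matrix determinant lemma,
$$\frac{\det B'}{\det B}=(1+\tau\|g\|^2)(1-\tau\|f\|^2)+\tau^2\langle f,g\rangle^2\ \ge\ (1+u)\Big(1-\frac u4\Big)\ \ge\ \frac32 .$$
So $\Delta\le-\ln\frac32\le-0.4$. Neither (a) nor (b) requires $\xi$ to be true.

**Exit (c).** Consider one step of the inner loop, and write $\ell=\sigma x_j$ with $\sigma\in\{-1,1\}$. Since $\ell(y(f,s))=-1$, definition (2) gives
$$\langle\ell f,sf\rangle=\sigma\langle x_jf,sf\rangle\le0 .$$
Exit (b) was not taken, so
$$\|(s+\ell)f\|^2\le\|sf\|^2+\|\ell f\|^2\le\|sf\|^2+4\|f\|^2 .$$
After $N$ steps, $\|sf\|^2\le4N\|f\|^2$. Exit (a) was not taken either, so the final polynomial satisfies
$$\|f\|^2\le4(4N)^h.\tag{5}$$

Put $v=\frac14\tau(f)\|f\|^2\in[\frac14,\frac12)$. Then
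$$\Delta=-v\,\frac{\mathbb E_\mu[f^2]}{\|f\|^2}-\ln(1-v),$$
which is always at most $\ln2<0.7$.

If $\xi$ is true, some $x\in X^*$ satisfies it. Then $f(x)=N^h$ and $\mu(x)\ge\varepsilon/k$. Using $N^h\ge4^h\cdot16k/\varepsilon$ and (5),
$$\mathbb E_\mu[f^2]\ge\frac\varepsilon kN^{2h}\ge16(4N)^h\ge4\|f\|^2 .$$
Hence $\Delta\le-4v-\ln(1-v)\le-0.4$, again by convexity and a check of the endpoints.

**The number of rounds.** A true constraint lowers $\Psi$ by at least $0.4$, and a false one raises it by at most $0.7$. By (4),
$$0\le(2\ln2)\,\varepsilon D-0.4(T-L)+0.7L .$$
It follows that $T\le3.5\,\varepsilon D+2.75L\le4\varepsilon D+3L$.

**Running time.** By (3), after $t$ rounds $2^{-t}I\preceq B\preceq3^tI$. The vectors used in updates are nonzero integer vectors of Euclidean length at most $N^h$. So every step size is $2^j$ with $|j|=O(t+h\log N)$, and the entries of $B$ are dyadic rationals with $O(t+h\log N)$ bits.

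Inverting $B$, computing (2) for the whole list, and running Algorithm 1 can thus be done exactly. Since $D\le(2d)^h$, the time is polynomial in $t$ and $(2d)^{hN}$. ∎

### A.5. Proof of Proposition 5.1

Let $U_{k,d}$ be the instance with $k$ featureless vertices and, for each feature, $k$ vertices that carry only that feature. Any $k-1$ prescribed profiles occur together in some clustering of $U_{k,d}$ with $k$ clusters. To see this, give each of the first $k-1$ clusters one featureless vertex and one carrier of each feature it needs, and put the remaining vertices in the last cluster.

Let $w=\lfloor\log_2m\rfloor+1$, and fix $\lfloor d/w\rfloor$ disjoint groups of $w$ features. The user spends one round on each pair consisting of a cluster $j<k$ and a group. Since $2^w>m$, some sign pattern on the group appears in no displayed profile. She returns that pattern as her constraint and assigns it to cluster $j$.

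These assignments never conflict, so a single ground truth makes all her constraints true. The algorithm is deterministic, so the same run occurs when that ground truth is fixed in advance. ∎

### A.6. Proof of Proposition 5.2

**The reduction.** Let $G$ be a $c$-colorable graph on $[r]$, and fix an integer $t\ge1$. Use the instance $U_{k,d}$ with $k=c^t+1$ and $d=tr$, naming the features $\phi_{i,v}$ for $i\in[t]$ and $v\in[r]$. For $\mathbf v\in[r]^t$, let
$$\xi_{\mathbf v}=\{+\phi_{i,v_i}:i\in[t]\}\cup\{-\phi_{i,w}:i\in[t],\ w\text{ adjacent to }v_i\}.$$

Fix a $c$-coloring. For each tuple of colors $(j_1,\dots,j_t)$, take the profile that has $\phi_{i,v}$ exactly when $v$ has color $j_i$. These $c^t$ profiles together satisfy every $\xi_{\mathbf v}$. By Appendix A.5, some ground truth makes all the $\xi_{\mathbf v}$ true.

We can therefore simulate a truthful user without knowing the coloring, by returning a violated $\xi_{\mathbf v}$ as long as one exists. For fixed $t$, finding one takes time polynomial in $r$ and the list size. No later than acceptance, the algorithm displays a list of some size $m$ that satisfies every $\xi_{\mathbf v}$.

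For a profile $y$, let $I_i(y)$ be the set of vertices $v$ such that $y$ has $\phi_{i,v}$ and lacks $\phi_{i,w}$ for every neighbor $w$ of $v$. This set is independent in $G$. Moreover, $y$ satisfies $\xi_{\mathbf v}$ exactly when $\mathbf v\in I_1(y)\times\dots\times I_t(y)$.

The $m$ products cover $[r]^t$, so one has size at least $r^t/m$. One of its factors is an independent set of size at least
$$r/m^{1/t}.\tag{6}$$

**Part 1.** The instance $U_{k,d}$ has $k(d+1)$ vertices. Suppose the running time on it, and hence the list size, is at most $(kd)^C$ for an integer $C\ge1$. Take $t=2C$. Since $k\le(2c)^t$, bound (6) gives an independent set of size $\Omega(\sqrt r/c^C)$. Repeatedly removing such sets colors $G$ with $O(c^C\sqrt r)$ colors.

Try every $c\le r$, stopping any run that exceeds its time bound, and keep the best coloring found or the trivial one. If $G$ has chromatic number $c_0$, the approximation ratio is at most
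$$\min\big\{r/c_0,\ O(c_0^{\,C-1}\sqrt r)\big\}=O\big(r^{1-1/(2C)}\big),$$
as one sees by comparing $c_0$ with $r^{1/(2C)}$. For every $\delta>0$, approximating the chromatic number within $r^{1-\delta}$ is NP-hard (Zuckerman, 2007). Hence P = NP.

**Part 2.** We may assume $c\ge2$ and $\delta<1$. Since $\alpha(k)=o(\log k)$, there is a constant $t$ with $\alpha(c^t+1)\le\delta t$. Then $m=O(r^{\delta t})$, and (6) gives an independent set of size $\Omega(r^{1-\delta})$ in polynomial time. Repeatedly removing such sets colors $G$ with $O(r^\delta)$ colors. ∎
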